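# A Simpler Proof that Counterfactual Shapley Values Satisfy the Explanatory Desiderata

Claude

*Autonomous unpublished manuscript*

## Abstract

A numerical explanation should credit causes, and only causes. Lee, Plečko and Bareinboim made this demand precise with four desiderata. They proved that counterfactual Shapley values always meet three of them, and meet the fourth, *power*, outside a null set of structural parameters. We give a simpler proof of the full theorem. Power is the delicate part, because the terms of a Shapley sum can cancel. The original argument controls a sign in every term by tracing paths of altered variables. We instead evaluate the sum once, at an outcome function that reads one noise variable along one fixed path. There the attribution is a positive probability divided by the number of explanatory variables on the path. The other three desiderata follow from a single integral formula.

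## 1 Introduction

When a mechanism produces an outcome, we often want to know which variables were responsible, and to what degree. Lee, Plečko and Bareinboim [1] answer with the Shapley values [2] of a game of counterfactual effects in a structural causal model (SCM) [3]. Their main result [1, Thm. 3.3 and Sec. D.5.5] says that these attributions satisfy four desiderata: admissibility, power, effect scaling, and normality.

A proof must settle two questions: (1) Why does the attribution follow the size and the likelihood of effects? (2) Why does the attribution of a cause not vanish by accident? The first is settled by the positivity of the Shapley weights. Two examples show what is at stake in the second.

**Example 1.1 (Relay).** A sensor $X$ fires with probability $1/2$, a relay copies it ($M=X$), and a meter displays the relay's signal ($Y=M$). We observe $X=M=Y=1$. Resampling the sensor, the relay, or both from an independent run lowers the reading by $1/2$ on average. Each therefore receives credit $1/4$. □

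**Example 1.2 (Cancellation; a binary instance of [1, Ex. A.13]).** Rewire the meter so that $Y=2M-X$, and keep the same observation. A silent sensor would still give the reading $0$, so $X$ is a but-for cause. However, its two marginal contributions are now $1/2$ and $-1/2$, and it receives no credit. □

For an arbitrary meter $Y=f(X,M)$, the sensor receives
$$\tfrac14\,\big[f(1,1)+f(1,0)-2f(0,0)\big].$$
This is a linear form in $f$. Ex. 1.1 shows that the form is nonzero, so cancellations such as Ex. 1.2 are confined to a hyperplane. Our proof says that this reasoning works in general: **a suitable outcome function turns any diagram into a relay.**

The prior work falls into two groups. The first concerns the attribution itself. It appears with three desiderata in the report [4] and with four in [1], and Li, Lee and Bareinboim [5] carry it over to reinforcement learning. The only proof we know of the theorem in its present form is the one in [1].

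The second group supplies ideas that we borrow. Meek [6], building on [7, 8], proves that faithfulness is generic by showing that a polynomial is nonzero at a model supported on a connecting path. We follow that strategy. Heskes et al. [9] observed, for interventional Shapley values, that a chain splits credit evenly.

We make two contributions.

1. **Proof (Sec. 3):** We prove the theorem of [1] in full (Thm. 3.3), replacing its term-by-term sign analysis with one explicit evaluation.
2. **Fixed domains (Sec. 3):** The same relay proves generic power when the domains are prescribed, for instance binary (Prop. 3.4). This addition is not needed for the theorem.

App. A describes the parameter space, and App. B contains the complete proofs. They use no lemma of [1].

**Preliminaries.** An SCM $\mathcal M$ has finitely many endogenous variables $\mathbf V$, exogenous variables $\mathbf U\sim P$, and equations $V\leftarrow f_V(\mathbf{pa}(V),\mathbf U_V)$. Its diagram $\mathcal G$ has no directed cycle. The noises $\mathbf U_V$ may overlap and may be dependent. A *unit* is a value $\mathbf u$ of $\mathbf U$, and $\mathbf u_V$ is its restriction to $\mathbf U_V$. We write $V_{\mathbf z}(\mathbf u)$ for the value of $V$ at $\mathbf u$ after setting $\mathbf Z=\mathbf z$. Every variable counts as its own ancestor. Solving the equations in topological order gives two standard facts, which also hold after any intervention:

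- **(F1)** Setting variables to the values they already take at $\mathbf u$ changes nothing at $\mathbf u$.
- **(F2)** The value of $V$ depends only on the noise of its ancestors and the interventions on them.

## 2 Framework

We recall the desiderata of [1] (Sec. 2.1) and then identify the part of the existing proof that we replace (Sec. 2.2).

### 2.1 Desiderata

A *why-query* consists of a real-valued outcome $Y$, evidence $\mathbf e$ that includes $Y=y$, and a set $\mathbf X\subseteq\mathbf V\setminus\{Y\}$ of $n$ explanatory variables. Write $Q=P(\mathbf U\mid\mathbf e)$. The actual unit $\mathbf u\sim Q$ and the baseline unit $\mathbf u'\sim P$ are always drawn independently. Fix $X\in\mathbf X$.

**Definition 2.1 (Functional Dependence [1, Def. 2.3]).** A *baseline* $b=(\mathbf Z,\mathbf z',x')$ consists of a set $\mathbf Z\subseteq\mathbf X\setminus\{X\}$ and values for $\mathbf Z$ and $X$. The functional dependence of $Y$ on $X$ is
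$$c(\mathbf u,b)=Y_{\mathbf z'}(\mathbf u)-Y_{\mathbf z',x'}(\mathbf u).$$
The baseline law $P_B$ is the law of $(\mathbf Z,\mathbf Z(\mathbf u'),X(\mathbf u'))$, where $\mathbf Z$ is an independent, uniformly random subset of $\mathbf X\setminus\{X\}$. Probabilities involving $c$ refer to $Q\otimes P_B$. □

Two of the desiderata compare $\mathcal M$ with a model $\tilde{\mathcal M}$ that has the same $\mathbf V$, $\mathbf U$ and $Q$. Tildes mark the quantities of the second model. Let $p,\tilde p$ be the densities of $P_B,\tilde P_B$ with respect to $\lambda=P_B+\tilde P_B$. For discrete baselines, comparing $p$ with $\tilde p$ amounts to comparing probabilities. The pointwise premises below need only hold almost everywhere for $\mu=Q\otimes\lambda$.

**Definition 2.2 (Explanatory Desiderata [1, Def. 2.4]).** The desiderata for an attribution $\phi_X$ are as follows.

- $D_1$ **(Admissibility).** If $c=0$ almost surely, then $\phi_X=0$.
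- $D_2$ **(Power).** If $\Pr(c\ne0\mid\mathbf Z=\varnothing)>0$, then $\phi_X\neq0$.
- $D_3$ **(Effect scaling).** If $c\ge\tilde c$, $p=\tilde p$, and $c,\tilde c$ have different laws given $\mathbf Z=\varnothing$, then $\phi_X>\tilde\phi_X$.
- $D_4$ **(Normality).** If $c=\tilde c$ and $\operatorname{sign}(c)\,p\ge\operatorname{sign}(c)\,\tilde p$, and the two sides of this inequality are not almost everywhere equal, then $\phi_X>\tilde\phi_X$. □

### 2.2 The Prior Proof

In [1], each desideratum has its own lemma. Those for $D_1$, $D_3$ and $D_4$ rest on the fact that the attribution is a positively weighted average of $c$. That idea is theirs, and we only apply it to all three at once.

The substantial step is power [1, Lem. D.2]. That proof reduces the posterior to one unit and writes the attribution as a linear form in the values of $f_Y$. It then shows that the coefficient of the observed value is positive. For this it needs a monotonicity statement: for every coalition and every baseline unit, an intervention that has changed $Y$ cannot be undone by also intervening on $X$. The statement is proved by tracing a path of altered variables back from $Y$ and splitting into cases according to whether $X$ lies on it. The path depends on the coalition and on the baseline unit.

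We keep the linear form, together with the observation that the value of $Y$ generically reveals ancestral noise. We drop the coefficient, the monotonicity statement, the tracing and the case split. One path, chosen in advance, serves for all coalitions and all units, and we never need to know whether an intervention changes $Y$ by other routes.

## 3 Counterfactual Shapley Values

We now define the attribution and state the theorem.

**Definition 3.1 (Natural Total Effect [1, Def. 3.1 and Eq. (6)]).** For $\mathbf Z\subseteq\mathbf X$,
$$v(\mathbf Z)=\mathbb E\big[Y_{\mathbf Z(\mathbf u)}(\mathbf u)-Y_{\mathbf Z(\mathbf u')}(\mathbf u)\big]=\mathbb E\big[Y(\mathbf u)-Y_{\mathbf Z(\mathbf u')}(\mathbf u)\big].\tag{1}$$
The second equality is (F1). The expectations are assumed finite, as the next definition requires. □

**Definition 3.2 (Counterfactual Shapley Value [1, Def. 3.2]).** The counterfactual Shapley value ($L_3$ SV) of $X$ is
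$$\phi_X=\sum_{\mathbf Z\subseteq\mathbf X\setminus\{X\}}\omega_{\mathbf Z}\,\big[v(\mathbf Z\cup\{X\})-v(\mathbf Z)\big],\tag{2}$$
where $\omega_{\mathbf Z}>0$ is the probability that $\mathbf Z$ is the set of predecessors of $X$ in a uniformly random ordering of $\mathbf X$. □

**Theorem 3.3 ($L_3$ SVs satisfy the desiderata [1, Thm. 3.3]).** *In every SCM, $L_3$ SVs satisfy $D_1$, $D_3$ and $D_4$. For every diagram and every finite exogenous domain, they satisfy $D_2$ at all why-queries with $P(\mathbf e)>0$, outside a Lebesgue-null set of structural parameters (App. A). This holds both for each fixed $P$ and when $P$ is counted among the parameters.* □

*Proof sketch.* The attribution is the integral of $c\,p$ against a positive weight, which gives $D_1$, $D_3$ and $D_4$. For $D_2$, it is a linear form in the values of $f_Y$, so one nonzero evaluation suffices. The premise supplies an ancestor $A$ of $X$ whose noise can differ from its actual value $a$, and a directed path from $A$ through $X$ to $Y$. Let the outcome report whether the value $a$ arrives along this path. This is a relay, and $X$ receives $P(\mathbf U_A\ne a)/k>0$, where $k$ counts the explanatory variables on the path. Secs. B.1–B.3 give the complete proof. □

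**Fixed domains.** In the parameter space of [1], almost every structural equation is injective. The generic statement therefore says nothing about, for example, a binary variable with two binary parents. The relay also handles such models, under the response-function parameterization of Balke and Pearl [10].

**Proposition 3.4 (Power on Fixed Domains).** *Fix $\mathcal G$, finite real domains with at least two values each, and a partition of $\mathbf V$ into blocks. Compute each $V$ from its parents by a random function. Let the functions in block $C$ have joint law $q_C$, with different blocks independent. For Lebesgue-almost every $q=(q_C)$ in the product of simplices, $D_2$ holds at all why-queries with $P(\mathbf e)>0$.* □

The proof is in Sec. B.4.

## 4 Conclusions

The guarantee for counterfactual Shapley values comes down to two facts. Positive weights give admissibility, effect scaling and normality. A relay gives nonzero credit to each explanatory variable on it, and this one example makes cancellation exceptional.

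**Limitations.** As in [1, Lem. D.2], generic power is proved for finite exogenous domains, and it gives no lower bound on $|\phi_X|$. The exceptional set cannot be removed (Ex. 1.2). We do not revisit the impossibility theorem or the bounding algorithm of [1].

# Appendix

## A Measure on SCMs

We use the structural parameters of [1, Sec. A.9]. Fix $\mathcal G$ and a finite $\mathrm{Dom}(\mathbf U)$. Define the finite set of *inputs* of each variable recursively by
$$I_V=\Big(\prod_{W\in\mathbf{pa}(V)}I_W\Big)\times\mathrm{Dom}(\mathbf U_V).$$
The parameters are the law $P$ and the tables $\theta_V\in\mathbb R^{I_V}$, with Lebesgue measure on the simplex and on the tables. Outside finitely many hyperplanes, every $\theta_V$ is injective. The tables then define the SCM $\mathcal M_\theta$ with $\mathrm{Dom}(V)=\theta_V(I_V)$ and
$$f_V\big((\theta_W(i_W))_{W\in\mathbf{pa}(V)},\,\mathbf u_V\big)=\theta_V\big((i_W)_{W\in\mathbf{pa}(V)},\,\mathbf u_V\big).$$

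Equivalently, consider the *record model*, in which each variable just stores its arguments:
$$V\leftarrow(\mathbf{pa}(V),\mathbf U_V)\in I_V.$$
Then $\mathcal M_\theta$ is the record model with the values of each $V$ renamed by $\theta_V$. The record model is the familiar term (Herbrand) interpretation of a system of equations.

## B Proofs

### B.1 Proof of $D_1$, $D_3$ and $D_4$

**Lemma B.1 (Admissibility, Effect Scaling, Normality).** *$L_3$ SVs satisfy $D_1$, $D_3$ and $D_4$ in every SCM.* □

*Proof.* By (1), the bracket in (2) is the mean of $c$ given $\mathbf Z$. Each $\mathbf Z$ has probability $2^{1-n}$ under $P_B$, so
$$\phi_X=\int\rho\,c\,p\;d\mu,\qquad\rho=2^{n-1}\omega_{\mathbf Z}>0.$$
This gives $D_1$. It also gives $\phi_X>\tilde\phi_X$ whenever $cp-\tilde c\tilde p$ is nonnegative and not almost everywhere zero.

Under the premise of $D_3$, this difference is $(c-\tilde c)\,p\ge0$. If it vanished almost everywhere, $c$ and $\tilde c$ would have the same law given $\mathbf Z=\varnothing$.

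Under the premise of $D_4$, the difference is $|c|\,\big(\operatorname{sign}(c)p-\operatorname{sign}(c)\tilde p\big)\ge0$. It is positive wherever the two signed densities differ, since $c\neq0$ there. □

### B.2 Proof of $D_2$ (Power)

We allow any set $\mathbf Z$ in the premise. This covers $D_2$, and also its extension to arbitrary witness sets noted in [1, Sec. A.1.1].

**Lemma B.2 (Power).** *Fix $\mathcal G$, a finite $\mathrm{Dom}(\mathbf U)$ and $P$. For almost every $\theta$, the following holds in $\mathcal M_\theta$ for every why-query with $P(\mathbf e)>0$ and every $X\in\mathbf X$: if $\Pr(c\ne0)>0$, then $\phi_X\ne0$.* □

*Proof.* **Step 1: A linear form.** The queries of $\mathcal M_\theta$ are the renamed queries of the record model. There are finitely many, so fix one of them, fix $X$, and work in the record model. Renaming affects neither $Q$ nor the event $c\neq0$, which says that two records of $Y$ differ. For $h\in\mathbb R^{I_Y}$, let $L(h)$ be the Shapley value of $X$ in the game
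$$v_h(\mathbf Z)=\mathbb E\big[h(Y(\mathbf u))-h(Y_{\mathbf Z(\mathbf u')}(\mathbf u))\big].$$
Then $L$ is linear, and $\phi_X=L(\theta_Y)$ in $\mathcal M_\theta$. The kernel of a nonzero linear form is null, so it suffices to find one $h$, injective or not, with $L(h)\ne0$.

**Step 2: A path.** By the premise, $c\ne0$ at some unit $\mathbf u^*$ with $Q(\mathbf u^*)>0$ and some baseline $(\mathbf Z,\mathbf z',x')$ taken from a unit $\mathbf u^\circ$ with $P(\mathbf u^\circ)>0$. By (F2), $X$ is an ancestor of $Y$. By (F1), $X_{\mathbf z'}(\mathbf u^*)\ne x'=X_{\mathbf z'}(\mathbf u^\circ)$. Hence, by (F2), some ancestor $A$ of $X$ has $\mathbf u^*_A\ne\mathbf u^\circ_A$. Put $a=\mathbf u^*_A$, so that $P(\mathbf U_A\ne a)>0$. Fix a directed path $\gamma$ from $A$ through $X$ to $Y$.

**Step 3: The relay.** A record of a variable on $\gamma$ contains a record of its predecessor on $\gamma$, and so on back to a record of $A$, which contains a value of $\mathbf U_A$. Call this value the *tag*. Unless it is intervened on, $A$ takes its tag from the unit, and each later variable on $\gamma$ copies its predecessor's tag. In particular, $V(\mathbf u')$ has tag $\mathbf u'_A$ for every $V$ on $\gamma$. Therefore, for every $\mathbf Z\subseteq\mathbf X$,
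$$\operatorname{tag}\big(Y_{\mathbf Z(\mathbf u')}(\mathbf u)\big)=\begin{cases}\mathbf u'_A&\text{if }\mathbf Z\text{ meets }\gamma,\\ \mathbf u_A&\text{otherwise.}\end{cases}$$
The evidence fixes $Y(\mathbf u)$ and hence its tag, so $\mathbf u_A=a$ whenever $Q(\mathbf u)>0$. Taking $h=\mathbf 1[\operatorname{tag}=a]$ gives
$$v_h(\mathbf Z)=P(\mathbf U_A\ne a)\cdot\mathbf 1[\mathbf Z\text{ meets }\gamma].$$
In this game, $X$ contributes exactly when the random ordering puts it first among the $k$ explanatory variables on $\gamma$. Thus $L(h)=P(\mathbf U_A\ne a)/k>0$. □

### B.3 Main Result

*Proof of Thm. 3.3.* Lem. B.1 gives $D_1$, $D_3$ and $D_4$. Lem. B.2 gives $D_2$ for each fixed $P$. The exceptional pairs $(P,\theta)$ form a Borel set, because they are described by finitely many polynomial equalities and inequalities. Each section at a fixed $P$ is null, so the set is null by Fubini's theorem. □

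### B.4 Proof of Power on Fixed Domains

*Proof of Prop. 3.4.* Fix one of the finitely many queries, and fix $X\in\mathbf X$. By (F2), the premise of $D_2$ can hold only if there is a directed path $\gamma$ from $X$ to $Y$, so assume there is one. A unit is a tuple of functions, with probability $\prod_Cq_C(\mathbf u_C)$. By (1) and (2), $P(\mathbf e)\,\phi_X$ is therefore a polynomial in $q$. A nonzero real polynomial has a Lebesgue-null zero set [11]. Applying this in affine coordinates on the product of simplices, it suffices to find one $q$ at which the polynomial is nonzero.

Extend $\mathbf e$ to an assignment of all variables, and call the assigned values *on*. Choose a second value, *off*, for each variable, and let $y^-$ be the off value of $Y$. Define the functions as follows:

- $X$ is on or off with probability $1/2$ each, whatever its parents are.
- Each later variable on $\gamma$ is on if its predecessor on $\gamma$ is on, and off otherwise.
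- Every other variable is always on.

Only one function is random, so the blocks are independent. The evidence holds exactly when $X$ is on. Hence $P(\mathbf e)=1/2$ and $v(\mathbf Z)=\tfrac12(y-y^-)\,\mathbf 1[\mathbf Z\text{ meets }\gamma]$. If $\gamma$ carries $k$ explanatory variables, then $\phi_X=(y-y^-)/(2k)\ne0$. □
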